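# On the Width Needed for the Equivalence between Neural Network and Support Vector Machine under SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Huang, Nguyen and Weng [1] identify an infinitely wide neural network (NN) trained by the regularized hinge loss with a support vector machine (SVM) that uses the Neural Tangent Kernel (NTK). For smooth losses and gradient flow, they bound the difference at width $m$ by $O(\ln m/(\lambda\sqrt m))$, uniformly in time. We determine how far this bound extends to stochastic subgradient descent (SGD) with a constant learning rate $\eta$. We train a two-layer ReLU network and its kernel machine on the same sequence of randomly rescaled, linearly separable examples in dimension $d$. For smooth convex losses, polynomial width keeps the two models together forever. For the hinge loss, the critical width is $e^{\Theta(d)}$. At every width from $d^{12}$ to $e^{cd}$, the models separate after polynomially many steps in $m$ and then stay $\Theta(\eta)$ apart, although the tangent kernel remains almost constant. At width $e^{Cd}$, they agree at any given time with high probability. The training set can have size $n=\Theta(d)$, so the required width is also exponential in the sample size. The lower bound holds for every sufficiently small learning rate and for random data.

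## 1 Introduction

The NTK describes the training of wide neural networks through kernel methods [2]. Quantitative versions of this description show that a polynomially wide network stays close to its kernel model throughout training [3, 4]. These results mostly concern the squared loss.

Chen et al. [1] extended the correspondence to $\ell_2$ regularized kernel machines (KMs), with the soft margin SVM as their main example. They derive the same discrete recursion for the SVM and the infinite-width NN, and they compare the two experimentally under constant-step SGD. Their finite-width bound [1, Theorem 3.5] holds at all times, but it assumes gradient flow and a smooth loss. It therefore does not cover the SVM.

One might expect the missing case to be a technicality. The objective is strongly convex, and each SGD step is a contraction on either side of the margin. We show that this expectation is wrong. Eventually an example falls between the margins of the two models, and only one of them takes a hinge step. This makes further such examples more likely, and in high dimension the process sustains itself for an exponentially long time.

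Our contributions are as follows:

- We prove an exponential lower bound on the width. Up to width $e^{cd}$, the long-run difference between the NN and the SVM is at least $c\eta$ (Theorem 3.2). This holds even if the SVM uses the network's own tangent kernel.
- We prove matching upper bounds. The difference is $O(\eta)$ on average at polynomial width, and it is $m^{-1/2+o(1)}$ with high probability beyond width $e^{Cd}$ (Theorem 3.3). For smooth convex losses, polynomial width suffices (Theorem 3.1).
- We show that the instability belongs to the SVM iteration itself. With constant probability, a single wrong margin comparison changes the model by order $\eta$ for $e^{cd}$ steps (Theorem 4.1).

## 2 Related Works and Background

### 2.1 Related Works

**Finite-width networks and kernel machines.** Lee et al. [3] and Arora et al. [4] compare networks with kernel regression under the squared loss. Nitanda and Suzuki [5] couple SGD on a two-layer network with kernel SGD over a finite horizon, also for the squared loss. Plenk et al. [6] give conditions for lazy training under classification losses. To our knowledge, no superpolynomial lower bound was known on the width needed for a lazy network to track its KM on random data.

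**Stability of subgradient methods.** SGD is a contraction for smooth strongly convex losses [7], and Theorem 3.1 is an application of that fact. Bassily et al. [8] and Ahn et al. [9] show that nonsmooth losses can amplify small perturbations, using worst-case objectives built for the purpose. We treat an SVM on random data, where the only perturbation is the finite width, and we determine how long the instability lasts.

**Damage spreading.** Long irregular transients in discontinuous contractions are known in physics as stable chaos [10]. The square-root growth law behind our proof has an analogue in the mean-field theory of random threshold networks [11]. Exponential survival times are also familiar from epidemics on graphs [12]. We borrow these ideas as intuition and prove the estimates we need.

### 2.2 Neural Network and Tangent Kernel

As in [1, Section 4.2], we use a two-layer ReLU network,
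$$F(\theta,x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle),\qquad \sigma(z)=\max(z,0),\quad \sigma'(0)=\tfrac12 .$$
The entries of $\theta_0=(a_j,w_j)_j$ are independent standard Gaussians, and both layers are trained. As in the experiments of [1], we subtract the initial output and set $f_t=F(\theta_t,\cdot)-F(\theta_0,\cdot)$.

The tangent kernel at initialization is $\hat\Theta(x,x')=\langle\nabla_\theta F(\theta_0,x),\nabla_\theta F(\theta_0,x')\rangle$. Its expectation is the NTK,
$$\Theta(x,x')=\|x\|\|x'\|\Big(\frac s2+k_e(s)\Big),\qquad k_e(s)=\frac{s\arcsin s}{\pi}+\frac{\sqrt{1-s^2}}{2\pi},$$
where $s$ is the cosine of the angle between $x$ and $x'$.

Every model $h$ in this paper is positively homogeneous and has a linear odd part. We define its *slope* $v(h)\in\mathbb R^d$ by $h(x)-h(-x)=2\langle v(h),x\rangle$.

### 2.3 Stochastic Subgradient Optimization

Let $\nu$ be the uniform distribution on the unit sphere of $\mathbb R^d$, and label a point by the sign $y(u)$ of its first coordinate. Draw $n$ points from $\nu$, and let $\mu$ be uniform on these points and their negatives. We also allow $n=\infty$, which means $\mu=\nu$.

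At step $t$, independently draw $u_t\sim\mu$ and $r_t\sim\mathrm{Unif}[\frac12,1]$. The example is $x_t=r_tu_t$, with label $y_t=y(u_t)$. For $n=\infty$ this is ordinary online learning. For finite $n$ it is multi-pass training with random rescaling as data augmentation.

Let $\rho=1-\eta\lambda$, and let $K$ be either $\Theta$ or $\hat\Theta$. The SVM starts at $g_0=0$ and follows the standard update [13]. The NN receives the same examples:
$$g_{t+1}=\rho g_t+\eta\,\mathbb 1(y_tg_t(x_t)<1)\,y_tK(\cdot,x_t),\tag{1}$$
$$\theta_{t+1}=\theta_0+\rho(\theta_t-\theta_0)+\eta\,\mathbb 1(y_tf_t(x_t)<1)\,y_t\nabla_\theta F(\theta_t,x_t).\tag{2}$$
A step is a *mismatch* if the two indicators differ.

*Remark 2.1.* Update (2) uses the penalty $\frac\lambda2\|\theta-\theta_0\|^2$ of [14]. Chen et al. penalize the last layer and assume that the parameters stay near their initialization. The centered penalty gives the same limiting recursion and guarantees this assumption at all times. Our lower bound is thus not caused by the network leaving the kernel regime.

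## 3 Main Theoretical Results

We first extend the finite-width bound to SGD with smooth losses (Section 3.1). We then give the lower bound for the hinge loss (Section 3.2) and show that it is tight (Section 3.3).

**Assumptions.** The letters $c,C,\eta_0$ denote positive absolute constants. We take
$$0<\eta\le\eta_0,\qquad d\ge d_0(\eta),\qquad \lambda=1/d,\qquad Cd/\eta^2\le n\le\infty,\qquad m\ge d^{12},$$
where $d_0(\eta)$ is sufficiently large, and we put
$$\delta=\frac{Cd^2(d+\ln m)^{3/2}}{\sqrt m}\le d^{-2}.$$
All theorems hold on one event of probability at least $0.99$ over the training set and the initialization. Inside the theorems, $\mathbb P$ and $\mathbb E$ refer to the sequence of examples. We write $\|\cdot\|_\nu$ and $\|\cdot\|_\mu$ for $L^2$ norms, and $\|\cdot\|_\infty$ for the supremum over the unit ball.

### 3.1 Smooth Loss Functions

**Theorem 3.1 (Polynomial width for smooth losses).** *Let $l$ be convex, $1$-Lipschitz and $\beta_l$-smooth, with $\eta\beta_l\le1$. Replace $\mathbb 1(z<1)$ by $-l'(z)$ in (1) and (2). Then, for every sequence of examples,*
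$$\sup_t\|f_t-g_t\|_\infty\le2(1+\beta_ld)\,\delta .$$

The proof is in Appendix E. The theorem covers the logistic loss, and also the hinge loss with its corner rounded over an interval of length $\eta$.

### 3.2 Lower Bound for the Soft Margin Loss

**Theorem 3.2 (Exponential width is necessary).** *For the updates (1) and (2), and every $t\ge3md^4$, with probability at least $1-me^{-cd}$,*
$$\|f_t-g_t\|_\nu\ \ge\ \frac{\|v(f_t)-v(g_t)\|}{\sqrt d}\ \ge\ c\eta .$$

The proof is in Appendices A–D. One mismatch changes the difference of the slopes by only $O(\eta)$. The theorem gives a difference $\sqrt d$ times larger, which is a fixed fraction of the length of the learned slope.

The mechanism is as follows. Let $X$ be the squared distance between the slopes, in units of $\eta^2$. The outputs differ by about $\eta\sqrt{X/d}$ on a typical example, and this is also the probability of a mismatch. A typical example is almost orthogonal to the current difference, so a mismatch increases $X$ by a constant. Regularization removes about $\eta X/d$ per step. The gain exceeds the loss until $X$ is of order $d$.

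Three points require work:

1. A constant fraction of the examples must stay near the margin at most steps, with exponentially high probability (Appendix B).
2. On a finite training set, $X$ can have large downward jumps. We replace it by a convex conjugate adapted to the data (Appendix C).
3. A first mismatch must occur. It does because the new slope of the NN is quadratic in $r_t$, while that of the KM is affine (Appendix D).

### 3.3 Matching Upper Bounds

**Theorem 3.3 (Bounds on the difference between NN and SVM).** *For the updates (1) and (2):*

*(a) With probability at least $1-4\delta T$, we have $\|f_t-g_t\|_\infty\le2\delta$ for all $t\le T$.*

*(b) The average of $\mathbb E\min(1,\|f_t-g_t\|_\nu)$ over any $d^3$ consecutive steps is at most $C\eta$.*

*(c) For every $t$, we have $\mathbb P(\|f_t-g_t\|_\infty>3\delta)\le e^{Cd}m^{-1/3}$.*

The proof is in Appendix E. After adjusting constants, the theorems give Table 1.

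**Table 1.** Difference between the NN and its KM under SGD.

| Loss | Width | Time | Difference |
|---|---|---|---|
| Smooth convex | $m\ge d^{12}$ | all $t$ | $\tilde O(\mathrm{poly}(d)/\sqrt m)$ |
| Hinge | $m\ge d^{12}$ | $t\ll1/\delta$ | $\tilde O(\mathrm{poly}(d)/\sqrt m)$ |
| Hinge | $d^{12}\le m\le e^{cd}$ | $t\ge3md^4$ | $\Theta(\eta)$ at typical times |
| Hinge | $m\ge e^{Cd}$ | any given $t$ | $\tilde O(\mathrm{poly}(d)/\sqrt m)$ |

The constants in the two exponents do not depend on $\eta$ or $n$. A smaller learning rate therefore reduces the gap but leaves the critical width at $e^{\Theta(d)}$. For fixed $\eta$ and $n=\lceil Cd/\eta^2\rceil$, the critical width is $e^{\Theta(n)}=e^{\Theta(1/\lambda)}$.

## 4 Discussion

### 4.1 Sensitivity of the SVM Iteration

Finite width is needed only to produce a first mismatch. Any other cause, such as a rounding error, has the same effect.

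**Theorem 4.1.** *Fix $t_0\ge d^2$. Let $g_t$ and $g_t'$ follow (1) with $K=\Theta$ and the same examples, except that the indicator of $g'$ is flipped at step $t_0-1$. With probability at least $c$,*
$$\|g_t'-g_t\|_\nu\ge c\eta\qquad\text{for all } t\in[t_0+d^2,\ t_0+e^{cd}].$$

The proof is in Appendix D.3. For the losses of Theorem 3.1, the effect of such an error decays on the time scale $d/\eta$.

### 4.2 Scope of the Lower Bound

Theorem 3.2 concerns the difference between the outputs of the two models, which is the quantity bounded in [1]. It does not say that either model is less accurate. It matters when a pointwise property, such as a robustness certificate, is transferred from the KM to a finite network. Below exponential width, that transfer must allow for an error of order $\eta$.

## 5 Conclusion and Future Works

In our setting, a time-uniform bound at polynomial width extends to SGD for smooth convex losses and fails for the hinge loss. For the SVM, we determine both the size of the gap and the logarithm of the critical width up to constant factors.

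We have not optimized the constants. Our proofs use two layers, one example per step, sign-symmetric data and random input norms. Deeper networks, larger batches and finite training sets without rescaling remain open. So does the exact separation time, which lies between $\sqrt m$ and $m$ up to factors polynomial in $d$.

---

# Appendices

## A Data and Initialization

### A.1 Additional Notations

Unnumbered constants may change from line to line. We take $\eta_0$ small in terms of the absolute constants, and then $d$ large in terms of $\eta$. Put $\omega=c_0\eta$, where $c_0\le1$ is fixed in Lemma C.3. The constants in Appendices B and C that precede this choice use only $\omega\le\eta$. The symbols $\mathbb E_t$ and $\mathbb P_t$ condition on the examples before step $t$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$, and write $\Theta_x=\Theta(\cdot,x)$. Then $\|\Theta_x\|_{\mathcal H}=\|x\|$ and $v(\Theta_x)=x/2$. The space $\mathcal H$ is the orthogonal sum of its even functions and the linear functions, and $\|\langle v,\cdot\rangle\|_{\mathcal H}^2=2\|v\|^2$. On the sphere we decompose
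$$h(u)=b(h)+\langle v(h),u\rangle+h^\circ(u),\qquad b(h)=\mathbb E_\nu h,$$
so that $h^\circ$ is even.

We use three standard facts.

- **(F1)** Suppose the subgraphs of a function class have VC dimension at most $D$, and the class has envelope $G$. The expected uniform deviation of its empirical means on $k$ independent samples is at most $C\sqrt{D\,\mathbb EG^2/k}$ [15, Theorems 2.6.7 and 2.14.1].
- **(F2)** Sets defined by a fixed Boolean combination of boundedly many polynomial inequalities, of bounded degree in $k$ real parameters, have VC dimension $O(k)$ [16].
- **(F3)** For $n\ge d$ independent points from $\nu$, $\mathbb E\|\frac dn\sum_iu_iu_i^\top-I\|\le C\sqrt{d/n}$ [17, Theorem 4.7.1].

### A.2 Properties of the Data

Let $l(z)=\max(0,1-z)$ and $\bar l(z)=\mathbb E_r\,l(rz)$. The derivative $\bar l'$ equals $-\frac34$ for $z\le1$, equals $\frac14-z^{-2}$ on $[1,2]$, and vanishes for $z\ge2$. In particular, $\bar l''\ge\frac14$ on $(1,2)$. Define
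$$L_\mu(h)=\frac\lambda2\|h\|_{\mathcal H}^2+\mathbb E_\mu\,\bar l\big(y(u)h(u)\big),$$
and let $g^*$ be the unique minimizer of $L_\nu$.

By symmetry, $g^*$ is odd and invariant under rotations that fix $e_1$. Hence $g^*(x)=\alpha\sqrt d\,\langle e_1,x\rangle$. With $\zeta=\sqrt d\,|\langle e_1,u\rangle|$, stationarity reads $2\alpha=\mathbb E_\nu[\zeta\,|\bar l'(\alpha\zeta)|]$. This gives $0\le\alpha\le\frac38$, and then $2\alpha\ge\frac34\mathbb E_\nu[\zeta\mathbb 1(\zeta\le2)]$. The last expression tends to $0.517\ldots$ as $d\to\infty$. Thus $\frac14\le\alpha\le\frac38$, and $y(u)g^*(u)=|g^*(u)|$.

**Lemma A.1.** *The following hold for $\mu=\nu$, and with probability at least $0.995$ for finite $n$.*

- *(R1) $|\mu(S)-\nu(S)|\le\omega$ for every halfspace $S$.*
- *(R2) $\frac1{2d}I\preceq\mathbb E_\mu uu^\top\preceq\frac2dI$.*
- *(R3) $\|h^\circ\|_\mu\le\omega\sqrt\lambda\,\|h\|_{\mathcal H}$ for every $h\in\mathcal H$.*
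- *(R4) $\|\nabla L_\mu(g^*)\|_{\mathcal H}\le\omega\sqrt\lambda$.*

*Proof.* We have $n\ge Cd/\omega^2$ with $C$ as large as we wish. Properties (R1) and (R2) follow from (F1), (F3) and Markov's inequality. The gradient in (R4) is an average of $n$ independent centered vectors of variance at most $1$, so Markov's inequality gives (R4).

For (R3), let $k_2$ be $k_e$ minus its spherical mean. By the expansion in spherical harmonics, $h^\circ$ has norm at most $\|h\|_{\mathcal H}$ in the space of the kernel $k_2$. It therefore suffices to bound the integral operator of $k_2$ on $L^2(\mu)$ by $\omega^2/d$.

For $\nu$, this operator $T$ has trace at most $\frac12$. Each nonzero eigenvalue has multiplicity at least $d^2/2$, so $\|T\|\le d^{-2}$.

For finite $n$, the kernel $k_2$ is even, so the norm is at most $(1+\|E\|)/n$, where $E$ is the off-diagonal part of its $n\times n$ Gram matrix. The Taylor coefficients of $k_e$ are nonnegative, so $|k_2(s)|\le s^2+1/d$. Hence $\mathbb Ek_2^2\le Cd^{-2}$ and $\mathbb Ek_2^4\le Cd^{-4}$. Counting closed walks of length four gives
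$$\mathbb E\operatorname{tr}E^4\le n^4\|T\|^2\,\mathbb Ek_2^2+2n^3(\mathbb Ek_2^2)^2+n^2\,\mathbb Ek_2^4\le Cn^4d^{-5}.$$
Thus $\|E\|/n\le Cd^{-5/4}$ with probability $0.999$, which suffices. ∎

Let $M=\{u:1.4\le|g^*(u)|\le1.6\}$ and $M'=\{u:|g^*(u)|\le\frac12\}$. Both have $\nu$-measure at least $2p$, for an absolute constant $p>0$. Under $\nu$, the density of $\sqrt d\langle e_1,u\rangle$ is at most $\frac12$. So (R1) gives, for every $v$,
$$\mu(M)\ge p,\qquad\mu(M')\ge p,\qquad \mu\Big(|\langle v,u\rangle|<\frac{p\|v\|}{8\sqrt d}\Big)\le\frac p4.\tag{3}$$
Applying (R2) to the odd part of $h$ and (R3) to its even part gives
$$\|h-b(h)\|_\mu^2\le\lambda\|h\|_{\mathcal H}^2.\tag{4}$$

### A.3 Constancy of the Tangent Kernel

**Lemma A.2.** *With probability at least $0.995$, the initialization satisfies $|\langle e_1,v(F(\theta_0,\cdot))\rangle|\le\sqrt d/20$ and has the following property. For all sequences $\|x_t\|\le1$ and $|s_t|\le1$, the iteration*
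$$\theta_{t+1}=\theta_0+\rho(\theta_t-\theta_0)+\eta s_t\nabla_\theta F(\theta_t,x_t)$$
*satisfies $\|f_t-\sum_{i<t}\eta\rho^{t-1-i}s_i\Theta_{x_i}\|_\infty\le\delta$ for all $t$. The same holds with $\sum_{i<t}\eta\rho^{t-1-i}s_i\hat\Theta(\cdot,x_i)$ in place of $f_t$.*

*Proof.* The first quantity is centered with variance $\frac14$, so Chebyshev's inequality applies.

Put $R=C\sqrt{d+\ln m}$ and $\varrho=2dR/\sqrt m\le R$. By Gaussian concentration, (F1) and (F2), the following hold with probability $0.999$:

- Every initial neuron $(a_j,w_j)$ has norm at most $R$.
- For every unit vector $u$, at most a fraction $\varrho+C\sqrt{d/m}$ of the initial neurons have $|\langle w_j,u\rangle|\le\varrho$.
- On the unit ball, $|\hat\Theta-\Theta|\le Cd\sqrt{d/m}$. Here the envelope is $a^2+\|w\|^2$.

The gradient with respect to a neuron has norm at most $\|(a_j,w_j)\|/\sqrt m$, and $\sum_k\eta\rho^k=d$. By induction, every neuron stays within $\varrho$ of its initial value.

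Let $\theta,\theta'$ be two parameter vectors with this property, and let $u,u'$ be unit vectors. Then $\langle\nabla F(\theta,u),\nabla F(\theta',u')\rangle$ is an average of $m$ terms of size at most $CR^2$. Each term is within $CR\varrho$ of its initial value, unless initially $|\langle w_j,u\rangle|\le\varrho$ or $|\langle w_j,u'\rangle|\le\varrho$. So the average is within $CdR^3/\sqrt m$ of $\Theta(u,u')$.

Now substitute $\theta_t-\theta_0=\sum_{i<t}\eta\rho^{t-1-i}s_i\nabla F(\theta_i,x_i)$ into
$$f_t(x)=\int_0^1\big\langle\nabla F(\theta_0+z(\theta_t-\theta_0),x),\,\theta_t-\theta_0\big\rangle\,dz .$$
The total error is at most $Cd^2R^3/\sqrt m\le\delta$. The claim for $\hat\Theta$ follows from the third item. ∎

From now on we fix data and an initialization that satisfy both lemmas. Define $\bar f_t,\bar g_t\in\mathcal H$ by recursion (1) with kernel $\Theta$, using the indicators of $f_t$ and of $g_t$ respectively. By Lemma A.2, $\|f_t-\bar f_t\|_\infty\le\delta$ and $\|g_t-\bar g_t\|_\infty\le\delta$.

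If the indicator of $f_t$ equals $1$, then $y_t\bar f_t(x_t)\le1+\delta$. Hence $\|\bar f_{t+1}\|_{\mathcal H}^2\le\rho\|\bar f_t\|_{\mathcal H}^2+3\eta$, and so $\|\bar f_t\|_{\mathcal H}^2\le3d$. The same holds for $\bar g_t$.

Put $\Delta_t=f_t-g_t$ and $\bar\Delta_t=\bar f_t-\bar g_t$. Using (R3), we obtain
$$\|\Delta_t-\bar\Delta_t\|_\infty\le2\delta,\qquad\|\bar\Delta_t\|_{\mathcal H}\le4\sqrt d,\qquad\|\Delta_t^\circ\|_\mu,\ \|\Delta_t^\circ\|_\nu\le5\omega.\tag{5}$$
Let $\chi_t\in\{0,\pm1\}$ be the indicator in (2) minus the indicator in (1), and let $V_t=2v(\bar\Delta_t)/\eta$. Then
$$\bar\Delta_{t+1}=\rho\bar\Delta_t+\eta\chi_ty_t\Theta_{x_t},\qquad V_{t+1}=\rho V_t+\chi_ty_tx_t,\qquad\|v(\Delta_t)-\tfrac\eta2V_t\|\le2\delta.\tag{6}$$

## B Dynamics of the Support Vector Machine

We show that $g_t$ is close to $g^*$ at most steps. For $h\in\mathcal H$, put
$$\mathcal E(h)=\lambda\|h\|_{\mathcal H}^2+\min(b(h)^2,1).$$
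For a random example $(x,y)$, define
$$X_h=\min\{l(y(g^*+h)(x)),\,33\}-l(yg^*(x)),$$
$$\Gamma(h)=\frac\lambda2\big(\|g^*+h\|_{\mathcal H}^2-\|g^*\|_{\mathcal H}^2+\|h\|_{\mathcal H}^2\big)+\mathbb EX_h .$$

**Lemma B.1.** *We have $|X_h|\le33$, $\mathbb EX_h^2\le C\mathcal E(h)$ and $\Gamma(h)\ge c\,\mathcal E(h)-\omega^2$.*

*Proof.* Write $D=\lambda\|h\|_{\mathcal H}^2$ and $b=b(h)$. Since $0\le l(yg^*(x))\le1$, we have $|X_h|\le\min(|h(u)|,33)$. With (4), this proves the first two claims.

Suppose $|b|\le31$. Truncation lowers the loss by at most $(|h(u)|-32)_+\le(h(u)-b)^2/4$, whose mean is at most $D/4$. By (R4), $\langle\nabla L_\mu(g^*),h\rangle\ge-\omega^2-D/4$. Convexity, together with the curvature of $\bar l$ on $(1,2)$, gives
$$L_\mu(g^*+h)-L_\mu(g^*)\ge\langle\nabla L_\mu(g^*),h\rangle+\frac D2+\frac1{50}\mathbb E_\mu[\mathbb 1_M\min(h^2,1)].$$
Hence $\Gamma(h)\ge D/2+\frac1{50}\mathbb E_\mu[\mathbb 1_M\min(h^2,1)]-\omega^2$. This suffices, because (3) and (4) imply
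$$p\min(b^2,1)\le2\,\mathbb E_\mu[\mathbb 1_M\min(h^2,1)]+2D.$$

Suppose $|b|>31$. Then $\Gamma(h)$ is at least $D/2-2$ plus the mean truncated loss. If $D\ge8$, this gives $\Gamma(h)\ge D/4\ge\mathcal E(h)/5$.

If $D<8$, then $\|g^*+h-b\|_\mu\le3.5$, so $|g^*+h-b|\le7$ outside a set of measure $\frac14$. Half of the points have label $-\operatorname{sign}b$. The loss is therefore at least $12$ with probability at least $\frac14$, and $\Gamma(h)\ge D/2+1$. ∎

Put $\mathcal E_t=\mathcal E(\bar g_t-g^*)$. Call step $t$ *good* if $\mathcal E_t\le\epsilon_0$, and *bad* otherwise. This is determined before $x_t$ is drawn. By (4) and Chebyshev's inequality, we can fix the absolute constant $\epsilon_0$ so that every good step satisfies
$$\mu\Big(\max_\pm|(g_t-g^*)(\pm u)|>0.1\Big)\le\frac p4,\qquad\|v(g_t)-v(g^*)\|\le\frac{\sqrt d}{20}.\tag{7}$$

**Lemma B.2 (Bad steps are rare).** *Let $B=\lceil d/\eta\rceil$.*

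*(a) For $s\ge d^2$, the interval $[s,s+B)$ contains more than $C_1d$ bad steps with probability at most $e^{-d}$.*

*(b) Given any history before step $s$, the expected number of bad steps in $[s,s+T)$ is at most $C(\eta T+d/\eta)$.*

*Proof.* Let $h_t=\bar g_t-g^*$ and $Y_t=\|h_t\|_{\mathcal H}^2/(2\eta)$, so that $Y_t\le3d/\eta$. Write $\bar g_{t+1}=\bar g_t-\eta G_t$, where $\|G_t\|_{\mathcal H}\le2$.

The indicator $\iota$ in (1) satisfies
$$\iota\,(1-y_t\bar g_t(x_t))\ge l(y_t\bar g_t(x_t))-\delta,\qquad \iota\,(1-y_tg^*(x_t))\le l(y_tg^*(x_t)).$$
Therefore $\langle G_t,h_t\rangle\ge\Gamma(h_t)+X_{h_t}-\mathbb E_tX_{h_t}-\delta$. Expanding $Y_{t+1}$ and using Lemma B.1, we get
$$Y_{t+1}\le Y_t-c\,\mathcal E_t+3\eta-(X_{h_t}-\mathbb E_tX_{h_t}).$$
The last term is bounded and has variance at most $C\mathcal E_t$. Since $e^z\le1+z+z^2$ for $|z|\le1$, a sufficiently small absolute $\beta\le\frac13$ satisfies
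$$\mathbb E_te^{\beta Y_{t+1}}\le\exp(\beta Y_t-c_1\mathcal E_t+\eta).\tag{8}$$
Applying Jensen's inequality and summing over $t$ proves (b).

Next, $\mathcal E_t\ge2\eta Y_t/d$. So (8) and Jensen's inequality give
$$\ln\mathbb Ee^{\beta Y_{t+1}}\le(1-c_1\eta/d)\ln\mathbb Ee^{\beta Y_t}+\eta.$$
Hence $\mathbb Ee^{\beta Y_s}\le e^{Cd}$ for $s\ge d^2$. Iterating (8) yields
$$\mathbb E\exp\Big(c_1\sum_{t=s}^{s+B-1}\mathcal E_t\Big)\le e^{\eta B+Cd}.$$
Markov's inequality proves (a). ∎

## C Dynamics of the Difference

### C.1 Probability of a Mismatch

Let $q_t(u)$ be the conditional probability of a mismatch at step $t$, given the past and $u_t=u$. Put $\bar q_t=\mathbb E_\mu q_t$.

**Lemma C.1.** *We always have $q_t(u)\le2|\Delta_t(u)|$. At a good step,*
$$\bar q_t\ge c\min\big(1,\|v(\Delta_t)\|/\sqrt d\big),\tag{9}$$
$$\|q_t\|_\mu+\min\big(1,\|\Delta_t\|_\mu+\|\Delta_t\|_\nu\big)\le C(\bar q_t+\omega).\tag{10}$$

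*Proof.* Let $P(z)=\mathbb P(rz<1)$. By homogeneity, $q_t(u)=|P(yf_t(u))-P(yg_t(u))|$. The function $P$ equals $2/z-1$ on $[1,2]$ and is constant on either side. This gives the first claim. It also gives $q_t(u)\ge\frac18\min(1,|\Delta_t(u)|)$ whenever $yg_t(u)\in[1.3,1.7]$.

By (3) and (7), the last condition holds on a symmetric set $M_t\subseteq M$ of measure at least $3p/4$. Write $v=v(\Delta_t)$ and $b=b(\Delta_t)$. Then
$$\max_\pm|\Delta_t(\pm u)|=|\langle v,u\rangle|+|b+\Delta_t^\circ(u)|.$$
Pairing $u$ with $-u$ gives
$$\bar q_t\ge\frac1{16}\,\mathbb E_\mu\Big[\mathbb 1_{M_t}\min\big(1,|\langle v,u\rangle|+|b+\Delta_t^\circ(u)|\big)\Big].$$
The small-ball bound in (3) now gives (9), and (5) gives $\min(1,|b|)\le C(\bar q_t+\omega)$. Both $L^2$ norms of $\Delta_t$ are at most $\sqrt{2/d}\,\|v\|+|b|+5\omega$. Together with $\|q_t\|_\mu\le\min(1,2\|\Delta_t\|_\mu)$, this proves (10). ∎

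### C.2 A Potential Function

Define
$$\Lambda(\xi)=d\,\mathbb E_\mu[\cosh\langle\xi,u\rangle-1],\qquad\Phi(V)=\max_{\xi\in\mathbb R^d}\{\langle\xi,V\rangle-\Lambda(\xi)\}.$$

**Lemma C.2.**

*(a) We have $0\le\Phi(V)\le\|V\|^2$. If $\|V\|\ge\frac14$, then $\Phi(V)\ge\frac1{128}$.*

*(b) We have $(1-2\eta/d)\,\Phi(V)\le\Phi(\rho V)\le\Phi(V)$.*

*(c) Let $\xi$ be the maximizer for $V$. There is a subset $S$ of the sphere with $\mathbb E_\mu[\mathbb 1_Se^{|\langle\xi,u\rangle|}]\le C\Phi(V)/d$ such that, for all $r\in[\frac12,1]$,*
$$\Phi(V\pm ru)-\Phi(V)\ge\begin{cases}1/400,&u\notin S,\\-|\langle\xi,u\rangle|,&u\in S.\end{cases}$$

*Proof.* (a) By (R2), $\Lambda(\xi)\ge\|\xi\|^2/4$ for all $\xi$, and $\Lambda(\xi)\le2\|\xi\|^2$ for $\|\xi\|\le1$. The first bound shows that the maximum is attained and is at most $\|V\|^2$. For the lower bounds, take $\xi=0$ and $\xi=V/(16\|V\|)$.

(b) At the maximizer, $V=\nabla\Lambda(\xi)$. Since $z\sinh z\ge2(\cosh z-1)$, we have $\langle\xi,V\rangle\ge2\Lambda(\xi)$. Hence $\Lambda(\xi)\le\Phi(V)$ and $\langle\xi,V\rangle\le2\Phi(V)$. Using the same $\xi$ for $\rho V$ gives the lower bound. The upper bound follows from convexity and $\Phi(0)=0$.

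(c) Put
$$\psi(u)=d\,\mathbb E_{u'\sim\mu}\big[(\cosh\langle\xi,u'\rangle-1)\langle u,u'\rangle^2\big],\qquad S=\{\psi>1\}\cup\{|\langle\xi,u\rangle|>1/400\}.$$
Both $\mathbb E_\mu\psi$ and $\mathbb E_\mu\langle\xi,u\rangle^2$ are at most $2\Lambda(\xi)/d$, so $\mu(S)\le C\Phi(V)/d$. The exponential bound follows from $e^{|z|}\le2+2(\cosh z-1)$.

Let $x=\pm ru$ and $0\le s\le\frac12$. Testing with $\xi+sx$ and applying Taylor's theorem, we get
$$\begin{aligned}\Phi(V+x)-\Phi(V)&\ge\langle\xi,x\rangle+s\|x\|^2-\big[\Lambda(\xi+sx)-\Lambda(\xi)-s\langle\nabla\Lambda(\xi),x\rangle\big]\\&\ge-|\langle\xi,u\rangle|+s/4-s^2(2+\psi(u)).\end{aligned}$$
Take $s=0$ on $S$ and $s=1/24$ elsewhere. In the second case the bound is at least $\frac1{192}-\frac1{400}\ge\frac1{400}$. ∎

Write $\Phi_t=\Phi(V_t)$ and $\kappa_t=\sqrt{\Phi_t/d}$.

**Lemma C.3 (One-step drift).** *There are absolute constants $C_2,c_2,\kappa>0$ such that the following hold for $0<\vartheta\le\frac12$. At every step,*
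$$\mathbb E_te^{-\vartheta\Phi_{t+1}}\le\exp(-\vartheta\Phi_t+C_2\vartheta\kappa_t^2).\tag{11}$$
*At a good step with $\kappa_t\le\kappa$,*
$$\mathbb E_te^{-\vartheta\Phi_{t+1}}\le\exp(-\vartheta\Phi_t-c_2\vartheta\eta\kappa_t+\delta).\tag{12}$$

*Proof.* Apply Lemma C.2(c) to $\rho V_t$, and let $J=\Phi_{t+1}-\Phi(\rho V_t)$. If there is no mismatch, then $J=0$. We have $1-e^{-\vartheta/400}\ge\vartheta/800$, and $e^{\vartheta z}-1\le2\vartheta(e^{z/2}-1)$ for $z\ge0$. Therefore
$$\mathbb E_te^{-\vartheta J}\le1-\frac{\vartheta\bar q_t}{800}+2\vartheta\,\mathbb E_\mu\big[q_t\mathbb 1_Se^{|\langle\xi,u\rangle|/2}\big].$$
The last expectation is at most $C\kappa_t^2$, because $q_t\le1$. By the Cauchy–Schwarz inequality, it is also at most $C\kappa_t\|q_t\|_\mu$. With Lemma C.2(b), we obtain
$$\frac1\vartheta\ln\mathbb E_te^{-\vartheta(\Phi_{t+1}-\Phi_t)}\le2\eta\kappa_t^2-\frac{\bar q_t}{800}+C\min\big(\kappa_t^2,\ \kappa_t\|q_t\|_\mu\big).$$
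This proves (11).

At a good step with $\kappa_t$ below a small absolute constant, (10) bounds the right side by
$$2\eta\kappa_t^2-\bar q_t/1600+C\kappa_t\omega.$$
By (6), (9) and Lemma C.2(a), $\bar q_t\ge c\eta\kappa_t-\delta$. Choosing $\kappa$ and $c_0=\omega/\eta$ small enough proves (12). ∎

## D Proofs of Theorems 3.2 and 4.1

Fix $t_0\ge d^2$. Let $\tau$ be the first $t\ge t_0$ for which $(t-B,t]\cap[t_0,\infty)$ contains more than $C_1d$ bad steps. By Lemma B.2(a),
$$\mathbb P(\tau\le t_1)\le(t_1-t_0+1)e^{-d}.\tag{13}$$

### D.1 Growth and Persistence

Set
$$C_3=2C_1C_2,\qquad\kappa_*=\min\Big(\kappa,\frac{c_2}{4C_3+4}\Big),\qquad N=\kappa_*^2d,\qquad\vartheta_*=\tfrac12e^{-C_3},\qquad H=B\lceil2\ln d\rceil.$$
For large $d$, we have $H\le d^2$ and $\delta H\le d^{-1/2}$. Let $\mathcal A(s,k)$ be the event that $\tau>s+k$ and $\Phi_t\le N$ for all $t\in[s,s+k]$.

**Lemma D.1.** *For every bounded stopping time $s\ge t_0$ and every $0\le k\le H$,*
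$$\mathbb E_s\Big[\mathbb 1_{\mathcal A(s,k)}\exp\big(-\tfrac12e^{-\lfloor k/B\rfloor}\Phi_{s+k}\big)\Big]\le\exp(-\vartheta_*\Phi_s+d^{-1/2}).$$

*Proof.* Put $\gamma_t=(2C_3+2)/B$ at good steps and $\gamma_t=-2C_2/d$ at bad steps. At a good step with $\Phi_t\le N$,
$$c_2\eta\kappa_t\ge c_2\eta\kappa_t^2/\kappa_*\ge2\gamma_t\Phi_t.$$
So (11) and (12) give, whenever $\Phi_t\le N$ and $0<\vartheta\le\frac12$,
$$\mathbb E_te^{-\vartheta\Phi_{t+1}}\le\exp(-\vartheta e^{\gamma_t}\Phi_t+\delta).$$

Define $\vartheta_s=\vartheta_*$ and $\vartheta_{t+1}=e^{-\gamma_t}\vartheta_t$. The value $\vartheta_{t+1}$ is known before $x_t$ is drawn.

Before time $\tau$, any $B$ consecutive steps include at most $C_1d\le B/2$ bad ones. The sum of $\gamma_t$ is thus at least $1$ over a full block, and at least $-C_3$ over a partial block. Hence $\vartheta_{s+j}\le\frac12e^{-\lfloor j/B\rfloor}$ as long as $s+j\le\tau$.

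It follows that $\exp(-\vartheta_t\Phi_t-\delta(t-s))$ is a supermartingale when stopped at $\tau$ or on first reaching $\Phi_t>N$. Taking its expectation at time $s+k$ proves the lemma. ∎

Take $k=H$. On $\mathcal A(s,H)$, the exponent on the left has absolute value at most $1/d$. By Lemma C.2(a),
$$\|V_s\|\ge\tfrac14\quad\Longrightarrow\quad\mathbb P_s(\mathcal A(s,H))\le e^{-\vartheta_*/200}.\tag{14}$$

**Lemma D.2 (Persistence).** *For every $t_1\ge t_0$,*
$$\mathbb P\Big(\tau>t_1,\ \max_{t_0\le t\le t_1}\Phi_t>N,\ \Phi_{t_1}\le\vartheta_*N/2\Big)\le2(t_1-t_0)\,e^{-\vartheta_*N/4}.$$

*Proof.* Fix $s\in(t_0,t_1]$, and put $k=\min(H,t_1-s)$. Suppose that the event occurs and that $s-1$ is the last time up to $t_1$ with $\Phi>N$. Then $\mathcal A(s,k)$ holds. For either value of $k$, we also have $\frac12e^{-\lfloor k/B\rfloor}\Phi_{s+k}\le\vartheta_*N/4$.

By Lemma D.1 and then (11), the probability of this is at most
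$$2e^{\vartheta_*N/4}\,\mathbb E\big[\mathbb 1(\Phi_{s-1}>N)\,e^{-\vartheta_*\Phi_s}\big]\le2e^{\vartheta_*N/4}e^{-\vartheta_*N/2}.$$
Sum over $s$. ∎

### D.2 The First Mismatch

**Lemma D.3.** *Let $W=md^3$. For every $s\ge t_0$,*
$$\mathbb P\big(\tau>s+W\ \text{ and }\ \|V_t\|<\tfrac14\text{ for all }t\in[s,s+W]\big)\le e^{-d}.$$

*Proof.* Call step $t$ *primed* if $\|v(\Delta_t)\|\ge p\eta^2/(2^{15}m)$.

*Claim.* Suppose step $t$ is good and $\|V_t\|<\frac14$. With conditional probability at least $p/8$, either step $t$ is a mismatch or step $t+1$ is primed.

To prove the claim, write
$$v(F(\theta_t,\cdot))=v(F(\theta_0,\cdot))+v(g_t)+v(\Delta_t).$$
By Lemma A.2, (6) and (7), its first coordinate is at least $\sqrt d\,(\frac14-\frac1{10})-1\ge\sqrt d/8$.

By (3) and (7), there is a symmetric subset of $M'$, of measure at least $p/2$, on which $|g_t|\le0.6$ and the odd part of $F(\theta_t,\cdot)$ has absolute value at least $p/64$. At least one point of each antipodal pair in this set has $|F(\theta_t,u)|\ge p/64$. Such points have total measure at least $p/4$.

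Condition on $u_t=u$ being such a point. The SVM takes a hinge step for every $r_t$, and $v(g_{t+1})$ is affine in $r_t$. If the NN takes no hinge step, there is a mismatch. Otherwise, substitute (2) into
$$v(F(\theta,\cdot))=\frac1{2\sqrt m}\sum_ja_jw_j .$$
This shows that $\langle v(\Delta_{t+1}),u\rangle$ equals a fixed quadratic polynomial in $r_t$, with leading coefficient
$$A=\frac{\eta^2}{2m}F(\theta_t,u),\qquad|A|\ge\frac{p\eta^2}{128\,m}.$$
The polynomial has absolute value at least $|A|/256$, unless $r_t$ is within $\frac1{16}$ of the real part of a root. That exception has probability at most $\frac12$, which proves the claim.

Now consider the event in the lemma. A mismatch at step $t$ forces $\|V_{t+1}-\rho V_t\|\ge\frac12$, so there is none in $[s,s+W)$. The interval $[s,s+W]$ has at most $2C_1\eta W\le pW/128$ bad steps. Hence the claim applies at least $W/2$ times.

By the Chernoff bound for adapted trials, at least $pW/32$ steps are primed, except with probability $e^{-cW}$. At least $pW/64$ steps in $[s,s+W)$ are then both good and primed. By (9), each is a mismatch with conditional probability at least $c\eta^2/(m\sqrt d)$. The event therefore has probability at most
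$$e^{-cW}+\exp(-c\eta^2d^{5/2})\le e^{-d}.\qquad∎$$

### D.3 Completing the Proofs

*Proof of Theorem 3.2.* Let $t_1\ge3md^4$, and take $t_0=t_1-2dW\ge d^2$. For $0\le j<d$, let $s_j$ be the first time in $[t_0+2jW,\ t_0+(2j+1)W]$ at which $\|V_t\|\ge\frac14$. By Lemma D.3, the probability that $\tau>t_1$ and some $s_j$ does not exist is at most $de^{-d}$.

Since $H\le W$, the event $\mathcal A(s_j,H)$ is determined by the start of the next interval. By (14), the probability that all $s_j$ exist and all these events occur is at most $e^{-\vartheta_*d/200}$. Outside these two exceptional events, $\tau>t_1$ implies that $\Phi_t>N$ at some time in $[t_0,t_1]$.

Adding (13) and Lemma D.2, we obtain
$$\mathbb P(\Phi_{t_1}\le\vartheta_*N/2)\le(2dW+d+1)e^{-d}+e^{-\vartheta_*d/200}+4dWe^{-\vartheta_*N/4}\le me^{-cd}.$$
On the complement, (6) and Lemma C.2(a) give
$$\|v(\Delta_{t_1})\|\ge\frac\eta2\sqrt{\vartheta_*N/2}-2\delta\ge c\eta\sqrt d .$$
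Finally, odd and even functions are orthogonal in $L^2(\nu)$, so $\|\Delta_{t_1}\|_\nu\ge\|v(\Delta_{t_1})\|/\sqrt d$. ∎

*Proof of Theorem 4.1.* Put $f_t=\bar f_t=g_t'$. The flipped indicator increases the bound on $\|g_t'\|_{\mathcal H}$ by at most $\eta$. So (5) and (6) hold for $t\ge t_0$, and Appendices C and D.1 apply unchanged.

We have $\|V_{t_0}\|\ge\frac12$. By (13) and (14), $\Phi_t$ exceeds $N$ by time $t_0+H\le t_0+d^2$ with probability at least an absolute constant. Now apply (13) and Lemma D.2 to every $t_1\in[t_0+d^2,t_0+e^{cd}]$. For small $c$, the sum of the error probabilities is exponentially small in $d$. We conclude as in the previous proof. ∎

## E Proofs of Theorems 3.1 and 3.3

*Proof of Theorem 3.1.* Define $\bar f_t$ and $\bar g_t$ as before, with the new coefficients. Lemma A.2 applies because $|l'|\le1$.

The map $h\mapsto\rho h-\eta\,l'(y_th(x_t))\,y_t\Theta_{x_t}$ multiplies a difference by $\rho$ in the directions orthogonal to $\Theta_{x_t}$. Along $\Theta_{x_t}$, it multiplies the difference by a number in $[\rho-\eta\beta_l,\rho]$. It is therefore $\rho$-Lipschitz on $\mathcal H$.

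Both $\bar f_t$ and $\bar g_t$ follow this map with an error of at most $\eta\beta_l\delta$ per step. Hence $\|\bar\Delta_t\|_{\mathcal H}\le2\beta_l\delta d$. The result follows from $\|\Delta_t\|_\infty\le\|\bar\Delta_t\|_{\mathcal H}+2\delta$. ∎

*Proof of Theorem 3.3.* **(a)** Until the first mismatch, $\bar\Delta_t=0$. So $\|\Delta_t\|_\infty\le2\delta$, and $\bar q_t\le4\delta$ by Lemma C.1. A union bound gives the claim.

**(b)** At a mismatch, $\chi_ty_t\Delta_t(x_t)=-r_t|\Delta_t(u_t)|$. Expanding (6), and using $\rho,r_t\ge\frac12$ and $4\delta\le\eta$, gives
$$\|\bar\Delta_{t+1}\|_{\mathcal H}^2\le\|\bar\Delta_t\|_{\mathcal H}^2+|\chi_t|\Big(2\eta^2-\frac\eta2|\Delta_t(u_t)|\Big).$$
The bracket is at most $-\eta^2+3\eta^2\,\mathbb 1(|\Delta_t(u_t)|\le6\eta)$. Where this indicator equals $1$, we have $q_t\le12\eta$. Thus
$$\mathbb E_t\|\bar\Delta_{t+1}\|_{\mathcal H}^2\le\|\bar\Delta_t\|_{\mathcal H}^2-\eta^2\bar q_t+36\eta^3 .$$
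By (5), it follows that $\mathbb E_s\sum_{t=s}^{s+T-1}\bar q_t\le36\eta T+16d/\eta^2$.

Take $T=d^3$. Use (10) at good steps and Lemma B.2(b) for the bad steps. For every history,
$$\frac1T\sum_{t=s}^{s+T-1}\mathbb E_s\min\big(1,\|\Delta_t\|_\mu+\|\Delta_t\|_\nu\big)\le C_4\eta.\tag{15}$$

**(c)** Say that the models are *synchronized* if $\|\bar\Delta_t\|_{\mathcal H}\le\delta$. This holds at $t=0$ and implies $\|\Delta_t\|_\infty\le3\delta$. Synchronization can be lost only through a mismatch, which then has conditional probability at most $6\delta$.

We next bound the time needed to regain it. From any history, (15) and Markov's inequality show that, with probability at least $\frac12$, one of the next $d^3$ steps has $\|\Delta_t\|_\mu\le2C_4\eta$. At the first such step, $\|\bar\Delta_t\|_\mu\le3C_4\eta$. If no mismatch occurs in the following $k$ steps, then $\bar\Delta_{t+k}=\rho^k\bar\Delta_t$, and so
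$$\bar q_{t+k}\le6C_4\eta\rho^k+4\delta\le\tfrac12 .$$

Let $H'=\lceil(d/\eta)\ln(4\sqrt d/\delta)\rceil$, which satisfies $\delta H'\le1$. Since $1-z\ge e^{-2z}$ on $[0,\frac12]$, the probability of no mismatch for $H'$ steps is at least $\exp(-12C_4d-8)$. By (5), the models are then synchronized.

So from any history, synchronization occurs within $T'=d^3+H'$ steps with probability at least $e^{-C_5d}$. Summing over the last step at which it was lost gives
$$\mathbb P(\text{not synchronized at time }t)\le6\delta\sum_{k\ge0}(1-e^{-C_5d})^{\lfloor k/T'\rfloor}=6\delta T'e^{C_5d}.$$
Finally, $\delta T'\le\mathrm{poly}(d)\,(\ln m)^{5/2}/\sqrt m$, so the right side is at most $e^{Cd}m^{-1/3}$. ∎
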